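# A Short Proof for A/B Testing under Interference with Partial Network Information

Claude

*Autonomous unpublished manuscript*

## Abstract

When the subjects of an A/B test influence one another, the experimenter often knows only a superset of each subject's neighbors. Shankar, Sinha, Chandak, Mitra and Fiterau (2024) proposed the UNITE estimator for this setting. Their main result states that it is unbiased for the global average treatment effect (GATE), has variance $O(1/n)$, and converges almost surely. This note gives a short, self-contained proof of all three statements. Unbiasedness follows by comparing two polynomials in one variable. The other two statements are second-moment computations for a single martingale. The resulting variance bound is stronger than the original one and is attained with equality.

## 1 INTRODUCTION

An A/B test is meant to predict what would happen if everyone received a treatment, compared with no one. A difference in group means can miss this quantity when one unit's treatment changes another unit's outcome. Correcting for such interference usually requires the interference graph, but often only candidate neighbors are known:

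**(A) Shared devices:** A service may know which devices share an address, but not which share a user.

**(B) Contagion:** A trial may record who lives in the same village, but not who meets whom.

Shankar et al. (2024) show that candidate sets suffice when interactions have bounded order. Their main theorem is Theorem 4 of that paper. Their Theorem 1 is its linear case, and their Theorem 8 is the accompanying variance bound. Their proof uses four lemmas on moments of Bernoulli products, a binomial summation, and an expansion over pairs of units and quadruples of subsets.

**Contributions.** We prove the main theorem, including the explicit variance bound in its appendix, without computing any covariance between two units. The idea is to group the estimation error by the treatment that causes it. The groups are martingale differences, so the variance bound is one application of Cauchy–Schwarz. Squaring the same martingale gives almost sure convergence. No basis expansion of the outcomes, dependency graph, maximal inequality or concentration inequality is needed.

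The argument also fills a gap. The original proof infers almost sure convergence from vanishing variance, which by itself gives only convergence in probability (see Section 4.2).

## 2 RELATED WORK

UNITE coincides with the SNIPE estimator of Cortez-Rodriguez et al. (2023), run on the candidate neighborhoods. Those authors prove unbiasedness and a variance bound of order $d^{2\beta+2}/n$, for maximum degree $d$ and interaction order $\beta$. The estimator is a Riesz estimator in the sense of Harshaw et al. (2022). The bound of Eichhorn et al. (2024), specialized to unit-level randomization, has order $d^{\beta+2}/n$.

The closest work, and the simplest earlier treatment we know, is that of Loomba and Eckles (2026). They obtain unbiasedness from the biased Fourier expansion of the outcomes (their Proposition 3.1). They bound the variance by counting overlapping neighborhoods (their Theorem 5.1). That theorem gives convergence in probability for noiseless outcomes. Since a neighborhood can meet about $d^2$ others, its worst-case order is again $d^{\beta+2}/n$. This does not imply the bound of Shankar et al. when the candidate sets are much larger than the true ones.

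Loomba and Eckles also identify the mean of the estimator with a Taylor polynomial in the treatment probability, and Peng et al. (2025) use Taylor expansion for a related estimator. Our unbiasedness argument derives that identity directly, and the idea is theirs. The main simplification here concerns variance and convergence, where one decomposition gives both statements at full strength.

The remaining devices are classical, and we prove what we use. Revealing independent variables one at a time is the usual route to the Efron–Stein inequality (Boucheron et al., 2013). Loomba and Eckles use a Doob martingale for a central limit theorem, and Park and Wager (2026) use Efron–Stein-type inequalities for variance estimation. The inequality in (6) below is the "variance drop" lemma (see Madiman and Barron, 2007). Identity (7) is the standard expansion of a squared martingale. The convergence statement for redrawn noise is of the type introduced by Hsu and Robbins (1947).

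## 3 UNITE

We first fix the model, then define the estimator and state the theorem. The complete proof is in Appendices A and B.

### 3.1 Notation and Assumptions

There are $n$ units with treatments $z=(z_1,\dots,z_n)\in\{0,1\}^n$. Unit $i$ has an unknown neighborhood $\mathcal N_i$ that contains $i$.

**(I) Partial Graph:** Fixed sets $\mathcal M_i\supseteq\mathcal N_i$ are known. Let $d=d_{\mathcal M}$ be the maximum degree of the graph they define. Thus every $\mathcal M_i$ has at most $d$ elements, and every unit lies in at most $d$ of these sets. Define $d_{\mathcal N}$ in the same way.

**(II) Motif Structure:** For some integer $\beta\ge1$, the outcomes are

$$
Y_i=y_i(z)+\varepsilon_i,\qquad 
y_i(z)=\sum_{S\subseteq\mathcal N_i,\ |S|\le\beta}c_{i,S}\prod_{j\in S}z_j .
$$

The $\varepsilon_i$ are independent of each other and of $z$, with mean zero and variance at most $\sigma^2$. Put $Y_{\max}=\max_{i,z}|y_i(z)|$.

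**(III) Randomization:** The $z_j$ are independent Bernoulli$(p)$ variables, with $0<p<1$ and $q=1-p$.

The GATE is

$$
\tau=\frac1n\sum_i\big(y_i(\vec1)-y_i(\vec0)\big).
$$

Almost sure convergence concerns a sequence of experiments on one probability space, one for each $n$. As in the original proof, $p,\beta,\sigma$ are fixed and $d,Y_{\max}$ stay bounded. Shankar et al. do not specify how the experiments are related. We let the graphs and coefficients change with $n$, and we allow any dependence between the treatments of different experiments. The noise may be of either of two kinds:

- *Persistent:* experiment $n$ uses the first $n$ terms of one sequence $\varepsilon_1,\varepsilon_2,\dots$, whose laws may differ.
- *Redrawn:* all noise variables have one fixed law, with any dependence between experiments.

### 3.2 Estimation

The estimator is

$$
\hat\tau^\beta=\frac1n\sum_iY_iW_i,\qquad 
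W_i=\sum_{S\subseteq\mathcal M_i,\ |S|\le\beta}\Big(\prod_{j\in S}\frac{z_j-p}{p}-\prod_{j\in S}\frac{p-z_j}{q}\Big).
$$

For $\beta=1$ the weight is $\sum_{j\in\mathcal M_i}\big(z_j/p-(1-z_j)/q\big)$, which gives the linear UNITE estimator. Define

$$
V=\sum_{k=1}^{\beta}\binom dk\frac{\big(q^k-(-p)^k\big)^2}{(pq)^k},\qquad K=\Big(\frac d{pq}\Big)^{\beta}.
$$

**Theorem 1.** *Under (I)–(III):*

*(a) $\mathbb E[\hat\tau^\beta]=\tau$.*

*(b) $\operatorname{Var}[\hat\tau^\beta]\le (dY_{\max}^2+\sigma^2)\,V/n$, and $V\le K$.*

*(c) Along any sequence of experiments as above, $\hat\tau^\beta-\tau\to0$ almost surely.*

**Remark 1.** With its noise term included, the bound stated by Shankar et al. is

$$
\frac{Y_{\max}^2\,d_{\mathcal M}^{\beta+1}d_{\mathcal N}^{\beta+1}+\sigma^2\,d_{\mathcal M}^{2\beta}d_{\mathcal N}^{-\beta}}{n\,(pq)^\beta}.
$$

Part (b) gives the numerator $Y_{\max}^2d_{\mathcal M}^{\beta+1}+\sigma^2d_{\mathcal M}^{\beta}$. Since $1\le d_{\mathcal N}\le d_{\mathcal M}$, it implies their bound term by term.

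### 3.3 Self-Normalized and Doubly Robust Estimation

Put $\rho_j=z_j/p$ and $\rho'_j=(1-z_j)/q$, so that the factors in $W_i$ are $\rho_j-1$ and $\rho_j'-1$. Let

$$
R=\frac1n\sum_i\frac1{|\mathcal M_i|}\sum_{j\in\mathcal M_i}\rho_j ,
$$

and define $R'$ from the $\rho'_j$ in the same way. The self-normalized estimator $\hat\tau^\beta_{\rm WIS}$ uses $\rho_j/R$ and $\rho'_j/R'$ in place of $\rho_j$ and $\rho'_j$. We set it to zero if $RR'=0$.

Given fixed, uniformly bounded predictions $f_{0,i}$ and $f_{1,i}$, the doubly robust estimator is

$$
\hat\tau^\beta_{\rm DR}=\frac1n\sum_i\Big[\big(Y_i-z_if_{1,i}-(1-z_i)f_{0,i}\big)W_i+f_{1,i}-f_{0,i}\Big].
$$

**Corollary 1.** *The estimator $\hat\tau^\beta_{\rm DR}$ is unbiased. In the setting of Theorem 1(c), both $\hat\tau^\beta_{\rm DR}-\tau$ and $\hat\tau^\beta_{\rm WIS}-\tau$ tend to zero almost surely.*

## 4 EXAMPLES

### 4.1 Effect of Large Candidate Sets

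Let $d$ divide $n$. Split the units into blocks of size $d$, and let $\mathcal M_i$ be the block containing $i$. Take $\mathcal N_i=\{i\}$, $y_i\equiv Y_{\max}$, and noise of variance exactly $\sigma^2$.

The units in a block share one weight. The $n/d$ block weights are independent, with mean zero and variance $V$ (see Lemma 1). Hence

$$
\operatorname{Var}[\hat\tau^\beta]=\frac1{n^2}\Big(\frac nd\,d^2Y_{\max}^2V+n\sigma^2V\Big)=\frac{(dY_{\max}^2+\sigma^2)V}{n}.
$$

So Theorem 1(b) gives the exact worst-case variance of UNITE whenever $d$ divides $n$.

### 4.2 Effect of Changing Noise

An $O(1/n)$ variance does not by itself give almost sure convergence. Take independent experiments with $\mathcal M_i=\{i\}$, $\beta=1$, $p=1/2$ and $y_i\equiv0$. In experiment $n$, let $\varepsilon_i=\pm n$ with probability $1/(2n^2)$ each, and let $\varepsilon_i=0$ otherwise.

Then $\sigma=1$, $\tau=0$ and $\operatorname{Var}[\hat\tau^\beta]=4/n$. With probability $n^{-1}(1-n^{-2})^{n-1}\ge 3/(4n)$, exactly one noise term is nonzero, and then $|\hat\tau^\beta|=2$. By the second Borel–Cantelli lemma, this almost surely happens infinitely often. Some condition relating the noise across experiments, such as those in Section 3.1, is therefore necessary.

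## 5 CONCLUSION

The main theorem on UNITE rests on two facts. A unit's mean outcome is a polynomial of degree at most $\beta$ in the treatment probability, and each treatment enters at most $d$ terms of the estimator. The first gives unbiasedness. The second gives the exact worst-case variance and almost sure convergence.

## References

- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities.* Oxford University Press.
- M. Cortez-Rodriguez, M. Eichhorn and C. L. Yu (2023). Exploiting neighborhood interference with low order interactions under unit randomized design. *Journal of Causal Inference* 11. arXiv:2208.05553.
- M. Eichhorn, S. Khan, J. Ugander and C. L. Yu (2024). Low-order outcomes and clustered designs: combining design and analysis for causal inference under network interference. arXiv:2405.07979.
- C. Harshaw, F. Sävje and Y. Wang (2022). A general design-based framework and estimator for randomized experiments. arXiv:2210.08698.
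- P. L. Hsu and H. Robbins (1947). Complete convergence and the law of large numbers. *Proceedings of the National Academy of Sciences* 33.
- S. Loomba and D. Eckles (2026). Off-policy causal estimation in networks. arXiv:2609.02756.
- M. Madiman and A. Barron (2007). Generalized entropy power inequalities and monotonicity properties of information. *IEEE Transactions on Information Theory* 53.
- B. Park and S. Wager (2026). Neyman Jackknife: design-based variance estimation for causal inference under interference. arXiv:2604.24017.
- T. Peng, N. Ye and A. Zheng (2025). Differences-in-Neighbors for network interference in experiments. arXiv:2503.02271.
- S. Shankar, R. Sinha, Y. Chandak, S. Mitra and M. Fiterau (2024). A/B testing under interference with partial network information. *AISTATS.* arXiv:2404.10547.

## A Useful Lemmas

Put $u_j=(z_j-p)/(pq)$ and $u_S=\prod_{j\in S}u_j$. The factors in $W_i$ are $qu_j$ and $-pu_j$, so

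$$
W_i=\sum_{S\subseteq\mathcal M_i,\ 1\le|S|\le\beta}\big(q^{|S|}-(-p)^{|S|}\big)\,u_S. \tag{1}
$$

**Lemma 1.** *We have $|W_i|\le K$ and $\mathbb E[W_i^2]\le V\le K$. If $|\mathcal M_i|=d$, then $\mathbb E[W_i^2]=V$.*

*Proof.* The $u_j$ are independent with mean zero, and $|u_j|\le1/(pq)=\mathbb E[u_j^2]$. So distinct $u_S$ are orthogonal, and $\mathbb E[W_i^2]$ is the sum defining $V$ with $|\mathcal M_i|$ in place of $d$.

The coefficients in (1) have absolute value at most $q+p=1$. A set of size at most $d$ has at most $d^\beta$ nonempty subsets of size at most $\beta$, since each is the set of entries of a $\beta$-tuple. Both bounds by $K$ follow. ∎

Our only tool for almost sure convergence is the following fact, which holds because a nonnegative series with finite mean is almost surely finite:

$$
\text{if }\ \sum_n\mathbb E[A_n^2]<\infty,\ \text{ then }A_n\to0\text{ almost surely.}\tag{2}
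$$

**Lemma 2.** *For either kind of noise, $n^{-2}\sum_{i\le n}\varepsilon_i^2\to0$ almost surely.*

*Proof.* For persistent noise, $\sum_{i\le n}\varepsilon_i^2\le n^{3/2}\sum_{i\ge1}i^{-3/2}\varepsilon_i^2$, and the last series has finite mean.

For redrawn noise, let $A_n=\sum_{i\le n}\min(\varepsilon_i^2/n^2,1)$. Independence within experiment $n$ gives

$$
\mathbb E[A_n^2]\le n\,\mathbb E\big[\min(\varepsilon^4/n^4,1)\big]+\sigma^4/n^2,
$$

where $\varepsilon$ has the common law. For $x\ge0$,

$$
\sum_{n\ge1} n\min(x^4/n^4,1)=\sum_{n\le x}n+x^4\sum_{n>x}n^{-3}\le x^2+\tfrac32x^2 .
$$

So $\sum_n\mathbb E[A_n^2]<\infty$, and $A_n\to0$ almost surely by (2). Whenever $A_n<1$, it equals $n^{-2}\sum_{i\le n}\varepsilon_i^2$. ∎

## B Proof for the General $\beta$ Estimator

### B.1 Unbiasedness

Let $0\le t\le1$. The factor $1+(t-p)u_j$ equals $t/p$ if $z_j=1$ and $(1-t)/q$ if $z_j=0$. Weighting by it therefore changes the law of $z_j$ to Bernoulli$(t)$. Since $y_i$ depends only on treatments in $\mathcal M_i$,

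$$
\sum_{S\subseteq\mathcal N_i,\ |S|\le\beta}c_{i,S}\,t^{|S|}
=\mathbb E\Big[y_i\prod_{j\in\mathcal M_i}\big(1+(t-p)u_j\big)\Big]
=\sum_{S\subseteq\mathcal M_i}(t-p)^{|S|}\,\mathbb E[y_iu_S]. \tag{3}
$$

The left side has degree at most $\beta$ in $t$. So for each $k>\beta$, the coefficient of $(t-p)^k$ on the right is zero, and that sum may be restricted to $|S|\le\beta$.

Subtract the value at $t=0$ from the value at $t=1$. By (1),

$$
y_i(\vec1)-y_i(\vec0)=\mathbb E[y_iW_i]. \tag{4}
$$

Also $\mathbb E[\varepsilon_iW_i]=0$. Averaging over $i$ proves (a). ∎

### B.2 Variance Analysis

Reveal $z_1,\dots,z_n,\varepsilon_1,\dots,\varepsilon_n$ in this order. Write $\mathbb E_k$ for expectation given the first $k$ of these variables, and put $\Delta_k=\mathbb E_k-\mathbb E_{k-1}$.

Let $G_i=y_iW_i$. If $j\notin\mathcal M_i$, then $z_j$ is independent of $(G_i,z_1,\dots,z_{j-1})$, so $\Delta_jG_i=0$. Since $G_i-\mathbb E[G_i]=\sum_{j\le n}\Delta_jG_i$, equation (4) gives

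$$
n(\hat\tau^\beta-\tau)=\sum_{k=1}^{2n}D_k,\qquad 
D_j=\sum_{i:\ j\in\mathcal M_i}\Delta_jG_i,\qquad D_{n+j}=W_j\varepsilon_j\qquad(1\le j\le n). \tag{5}
$$

The $D_k$ are martingale differences and hence orthogonal. The same is true of the $\Delta_jG_i$ for fixed $i$. For $j\le n$, the sum defining $D_j$ has at most $d$ terms, so Cauchy–Schwarz gives

$$
\sum_{j\le n}\mathbb E[D_j^2]\le d\sum_i\sum_{j\le n}\mathbb E\big[(\Delta_jG_i)^2\big]=d\sum_i\operatorname{Var}[G_i]. \tag{6}
$$

By Lemma 1, $\operatorname{Var}[G_i]\le Y_{\max}^2V$ and $\mathbb E[D_{n+j}^2]\le\sigma^2V$. Therefore

$$
n^2\operatorname{Var}[\hat\tau^\beta]=\sum_{k\le 2n}\mathbb E[D_k^2]\le n\,(dY_{\max}^2+\sigma^2)\,V,
$$

which proves (b). ∎

### B.3 Almost Sure Convergence

For $j\le n$, Lemma 1 gives $|D_j|\le2dY_{\max}K$ and $|D_{n+j}|\le K|\varepsilon_j|$. So there is a constant $C$, independent of $n$, with $\mathbb E_{k-1}[D_k^2]\le C$ for all $k\le2n$.

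Put $T_k=D_1+\dots+D_k$, with $T_0=0$. Squaring (5) gives

$$
(\hat\tau^\beta-\tau)^2=\frac1{n^2}\sum_{k\le2n}D_k^2+\frac2{n^2}\sum_{k\le2n}T_{k-1}D_k. \tag{7}
$$

The first term is at most $O(1/n)+K^2n^{-2}\sum_i\varepsilon_i^2$. It tends to zero almost surely by Lemma 2.

The variables $T_{k-1}D_k$ are again martingale differences, and

$$
\mathbb E[T_{k-1}^2D_k^2]\le C\,\mathbb E[T_{k-1}^2]\le2nC^2 .
$$

By orthogonality, the second term of (7) has second moment at most $4n^{-4}\cdot2n\cdot2nC^2=16C^2/n^2$. It tends to zero almost surely by (2). This proves (c). ∎

**Remark 2.** If the noise is one i.i.d. sequence, parts (a) and (c) need only a finite first moment. The proof of (a) is unchanged. For (c), fix $\delta>0$. By truncating and recentering, write $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, where $\varepsilon'_i$ is bounded with mean zero and $\mathbb E|\varepsilon''_i|\le\delta$. Part (c) applies with noise $\varepsilon_i'$. The remainder contributes at most $Kn^{-1}\sum_i|\varepsilon_i''|$. By the classical strong law, its upper limit is almost surely at most $\delta\sup_nK$. Now let $\delta\to0$ along a sequence.

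## C Proof for the Self-Normalized and Doubly Robust Estimators

**Doubly robust.** Since $i\in\mathcal N_i$, the functions $y_i-z_if_{1,i}-(1-z_i)f_{0,i}$ satisfy (II). They are uniformly bounded, and their GATE is $\tau-n^{-1}\sum_i(f_{1,i}-f_{0,i})$. Theorem 1 applied to them gives both claims.

**Self-normalized.** The argument of B.2 and B.3 shows that

$$
\frac1n\sum_i\big(G_i-\mathbb E[G_i]+W_i\varepsilon_i\big)\to0\quad\text{almost surely}
$$

for any uniformly bounded functions $G_i,W_i$ of the treatments in $\mathcal M_i$. We apply this twice:

- With $G_i=|\mathcal M_i|^{-1}\sum_{j\in\mathcal M_i}\rho_j$ and no noise, it gives $R\to1$. In the same way, $R'\to1$.
- With $G_i=0$, unit weights and noise $|\varepsilon_i|-\mathbb E|\varepsilon_i|$, it gives $n^{-1}\sum_i|Y_i|\le Y_{\max}+\sigma+o(1)$.

The self-normalized weight $\bar W_i$ is a polynomial in $(1/R,1/R')$ with uniformly bounded degree and coefficients. At $(1,1)$ it equals the UNITE weight $W_i$. Hence $\max_i|\bar W_i-W_i|\to0$, and

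$$
|\hat\tau^\beta_{\rm WIS}-\hat\tau^\beta|\le\max_i|\bar W_i-W_i|\cdot\frac1n\sum_i|Y_i|\to0
$$

almost surely. Theorem 1(c) completes the proof. ∎
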